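# Nearly Tight Round Complexity under Block-Wise Relative Smoothness: A Cube-Root Law for Known Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dual-free decentralized method DVR is analyzed as Bregman coordinate descent on an objective that is relatively strongly convex and relatively smooth in each block. For $m$ blocks with condition number $\kappa$, this analysis gives $O(m\kappa\log\varepsilon^{-1})$ iterations in general. We determine, up to logarithmic factors, how many sequential rounds of gradient queries such problems require when the kernel is block-separable and known, and computations on it are free. We give a deterministic method that uses one full gradient per round and needs $O((m^{1/3}\kappa+\sqrt{m\kappa})\log\varepsilon^{-1})$ rounds. It requires neither a norm nor a triangle scaling property. Conversely, for $\kappa\ge2$ and high-dimensional blocks, we construct instances on which the better of this method and Bregman gradient descent is optimal up to a logarithm, once the rate parameter exceeds an absolute constant. The lower bound covers randomized methods with polynomially many queries per round. For unequal blocks, $m^{1/3}\kappa$ becomes the $\ell_3$ norm of the block condition numbers.

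## 1 Introduction

We study a convex problem whose variable is split into $m$ blocks, together with a block-separable reference function $\phi$, called the kernel:

$$\min_{x\in\mathcal X}F(x),\qquad \mathcal X=\mathcal X_1\times\dots\times\mathcal X_m,\qquad \phi(x)=\sum_{i=1}^m\phi_i(x^{(i)}).\tag{1}$$

Each $\mathcal X_i\subset\mathbb R^{d_i}$ is closed and convex, and each $\phi_i$ is convex. Either $\mathcal X_i$ is bounded or $\phi_i$ grows superlinearly. Both $F$ and $\phi$ are continuously differentiable near $\mathcal X$. We write $D_\psi(x,y)=\psi(x)-\psi(y)-\langle\nabla\psi(y),x-y\rangle$ for the Bregman divergence of a function $\psi$.

**Assumption 1.** There are $\sigma>0$ and $\kappa_1,\dots,\kappa_m\ge1$ such that, on $\mathcal X$:

1. $F-\sigma\phi$ is convex;
2. for each $i$, $\kappa_i\sigma\phi_i-F$ is convex in $x^{(i)}$ when the other blocks are fixed.

We call $\kappa_i$ the block condition numbers and write $\boldsymbol\kappa=(\kappa_i)_i$. One may also know a full condition number $\kappa_{\rm full}$, meaning that $\kappa_{\rm full}\sigma\phi-F$ is convex. We set $\kappa_{\rm full}=\infty$ if none is given. Already for quadratics, the best value of $\kappa_{\rm full}$ can be of order $\|\boldsymbol\kappa\|_1$.

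An algorithm knows $\mathcal X$, $\phi$, these constants and a starting point $x_0$. In one *round* it queries $F$ and $\nabla F$ at a batch of points of $\mathcal X$. All other computation is free. It reaches precision $\varepsilon$ if its output $\hat x\in\mathcal X$ satisfies

$$F(\hat x)-F(x^\star)\le\varepsilon\,\mathcal E_0,\qquad \mathcal E_0=F(x_0)-F(x^\star)+\sigma D_\phi(x^\star,x_0),$$

where $x^\star$ solves (1).

**Bregman gradient and coordinate methods.** Relative smoothness was developed by Bauschke et al. (2017) and Lu et al. (2018). After $t$ steps, Bregman gradient descent has error at most $\sigma D_\phi(x^\star,x_0)/((1-1/\kappa_{\rm full})^{-t}-1)$ (Lu et al., 2018, Theorem 3.1). It therefore needs $O(\kappa_{\rm full}\log\varepsilon^{-1})$ rounds.

Coordinate versions were analyzed by Hanzely and Richtárik (2021), Gao et al. (2020) and Hendrikx et al. (2020, Theorem 3). The last of these results gives $O(\|\boldsymbol\kappa\|_1\log\varepsilon^{-1})$ iterations when block $i$ is sampled with probability proportional to $\kappa_i$. It gains from updating several blocks together when the objective separates across them or has a good joint constant. Hendrikx et al. derive DVR by applying it to a dual problem. They note that the Bregman geometry costs them direct acceleration, which they leave open.

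**Accelerated Bregman methods.** Existing accelerated guarantees need an additional hypothesis on the geometry. Examples are triangle scaling (Hanzely et al., 2021; Gao et al., 2020), a generalized Cauchy–Schwarz inequality (Chen et al., 2026) and bounded distortion of Bregman lengths (Scieur, 2026). Without such a hypothesis, the best round bound we know of in the literature is of order $\min(\kappa_{\rm full},\|\boldsymbol\kappa\|_1)\log\varepsilon^{-1}$.

**Lower bounds.** Dragomir et al. (2022) show that the $O(1/t)$ rate for relatively smooth convex functions cannot be improved when the kernel is built along with the objective. Aguirre and Ostrovskii (2026) prove this, up to a logarithm, for deterministic methods and the entropy kernel. Both results concern a single smoothness constant. They do not determine the dependence on the block constants.

**Our contributions.** We show that the relevant quantity is

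$$K=\|\boldsymbol\kappa\|_3+\|\boldsymbol\kappa\|_1^{1/2}.\tag{2}$$

Theorem 1 gives a method that needs $O(K\log\varepsilon^{-1})$ rounds for every kernel in the setting above. Theorem 2 shows that $\min(\kappa_{\rm full},K)$ is optimal up to logarithmic factors. The lower bound uses a particular kernel on high-dimensional blocks. It assumes that $\kappa_i\ge2$ and that $\min(\kappa_{\rm full},K)$ exceeds an absolute constant. For equal blocks the results are as follows.

| | Rounds per factor $\log\varepsilon^{-1}$ |
|---|---|
| Bregman coordinate descent | $m\kappa$ |
| Bregman gradient descent | $\kappa_{\rm full}$, which can be of order $m\kappa$ |
| Theorem 1 | $m^{1/3}\kappa+\sqrt{m\kappa}$ |
| Lower bound, Theorem 2 | $T/\log T$, where $T=\min(\kappa_{\rm full},\,m^{1/3}\kappa+\sqrt{m\kappa})$ |

Section 2 derives the method and Section 3 gives its rate. Section 4 presents the lower bound and its meaning for DVR. Complete proofs are in Appendices A and B.

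## 2 Algorithm Design

This section explains where the usual acceleration argument fails and how the block structure repairs it. Throughout, $f=F/\sigma-\phi$. This function is convex, and $\kappa_i\phi_i-f$ is convex in block $i$.

### 2.1 The obstacle

We start from the standard accelerated template (Nesterov, 2005; Auslender and Teboulle, 2006; Tseng, 2008). It keeps an iterate $z$ and a mirror point $\theta$, and queries the gradient at $y=z+\rho(\theta-z)$. It then moves the mirror point to $\theta'$ and sets $z^+=z+\rho(\theta'-z)$.

The step loses $D_f(z^+,y)$ and gains a multiple of $D_\phi(\theta',\theta)$. For a quadratic kernel, the loss carries a factor $\rho^2$ relative to the gain. For a general kernel, the two divergences are taken at different places, where the curvatures can be unrelated.

### 2.2 A ladder of kernels

We replace the single mirror point by a ladder of points on the segment from $z$ to $\theta$. Set

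$$\rho=\frac1{162K},\qquad \lambda_j=\rho\,\frac{j(j+1)}2,\qquad M_i=\Big\lfloor\min\Big(\frac K{\kappa_i},\sqrt K\Big)\Big\rfloor .$$

Then $M_i\ge1$ and $\lambda_{M_i+1}\le3\rho M_i^2\le1/2$. Block $i$ uses the rungs $j=1,\dots,M_i+1$, with weights

$$w_{ij}=\frac{\mathbf 1\{j\le M_i\}}{3M_i}+\frac{\mathbf 1\{j\ge M_i\}}3 .$$

These weights sum to one. The *ladder kernel* based at $z$ is

$$\Phi_z(u)=\sum_{i=1}^m\sum_{j=1}^{M_i+1}\frac{w_{ij}}{\lambda_j}\Big[\phi_i\big((1-\lambda_j)z^{(i)}+\lambda_ju^{(i)}\big)-(1-\lambda_j)\phi_i(z^{(i)})\Big].\tag{3}$$

A mirror step for $\Phi_z$ gains a divergence at every rung. Moving the base $z$ gains, in addition, the curvature of $\phi$ along the segment. Together, these two gains pay for comparing a block gradient at the bottom of the ladder with the same block gradient near the top.

### 2.3 Implementation

**Algorithm 1.** Set $z_0=x_0$ and $g_0=\nabla\phi(x_0)$. For $t=0,1,\dots$:

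1. $\theta_t\in\arg\max_{u\in\mathcal X}\{\langle g_t,u\rangle-\Phi_{z_t}(u)\}$
2. $y_t=z_t+\rho(\theta_t-z_t)$
3. $g_{t+1}=(1-\rho)g_t-\rho\nabla f(y_t)$
4. $\theta'_t\in\arg\max_{u\in\mathcal X}\{\langle g_{t+1},u\rangle-\Phi_{z_t}(u)\}$
5. $z_{t+1}=z_t+\rho(\theta'_t-z_t)$

Only step 3 queries the objective. Steps 1 and 4 are convex problems that involve only the kernel and split across blocks. They have solutions by boundedness or superlinear growth. If the kernel and the domain separate over scalar coordinates, they reduce to one-dimensional problems.

## 3 Convergence Rate

**Theorem 1.** *In the setting of (1), under Assumption 1, Algorithm 1 satisfies for all $t\ge0$*

$$F(z_t)-F(x^\star)\le\Big(1-\frac1{162K}\Big)^t\mathcal E_0 .$$

*It therefore reaches precision $\varepsilon$ in $\lceil162K\log\varepsilon^{-1}\rceil$ rounds of one gradient query each.*

*Proof sketch.* Lemma 1 is a Lyapunov inequality that records the two gains of Section 2.2. Lemma 2 bounds the change of a block gradient between rungs $1$ and $M_i$. Lemma 3 uses it to bound the loss $D_f(z^+,y)$ by the gains, plus similar losses in which one more block sits at rung $M_i$. The total coefficient of these new losses is at most $\frac12\sum_i(\kappa_i^3/K^3+\kappa_i/K^2)\le\frac12$. Maximizing over all such configurations closes the inequality. Appendix A gives the details. ∎

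**Two regimes.** For equal blocks, $K=m^{1/3}\kappa+\sqrt{m\kappa}$. When $m\le\kappa^3$, the number of rounds improves on coordinate descent by a factor of order $m^{2/3}$. When $m\ge\kappa^3$, we have $K\le2\sqrt{m\kappa}$. This is the rate of Nesterov's method in the Euclidean case, now obtained for a general block-separable kernel.

**Cost of a round.** Each round evaluates all $m$ block gradients and solves two kernel subproblems. The theorem reduces the number of sequential steps. It does not reduce the total number of block gradients below that of coordinate descent.

**Singular kernels.** The proof only takes gradients at points whose blocks have the form $(1-\lambda)z^{(i)}+\lambda u^{(i)}$, with $u\in\mathcal X$ and $\lambda\le1/2$. It therefore also applies when $F$ and $\phi$ are continuous on $\mathcal X$ and continuously differentiable only in its relative interior, provided $x_0$ lies there. This covers the entropy on simplices.

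## 4 Lower Bound

Sort the blocks so that $\kappa_1\ge\dots\ge\kappa_m$, and define

$$K_w=\max_{k\le m}k^{1/3}\kappa_k+\|\boldsymbol\kappa\|_1^{1/2},\qquad T=\min(\kappa_{\rm full},K_w).$$

Summing $\kappa_k^3\le k^{-1}\max_l l\kappa_l^3$ over $k$ gives

$$K_w\le K\le(1+\log m)^{1/3}K_w .\tag{4}$$

For equal blocks, $K_w=K$.

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following holds. Suppose that all $\kappa_i\ge2$ and $T\ge C$, and set $T_0=\lfloor cT/\log T\rfloor$. Let $R,Q\ge1$ be integers and $\xi\in(0,1)$. There exist a compact domain $\mathcal X$, a block-separable kernel $\phi$, a point $x_0$, and a distribution over objectives that satisfy Assumption 1 with constants $\boldsymbol\kappa$ and have full condition number at most $\kappa_{\rm full}$, with this property. For every randomized algorithm that uses $R$ rounds of at most $Q$ queries in $\mathcal X$,*

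$$F(\hat x)-F(x^\star)\ge3^{-1-R/T_0}\,\mathcal E_0>0$$

*with probability at least $1-\xi$. The dimension is polynomial in $m$, $T$, $R$, $Q$ and $1/\xi$.*

*Proof sketch.* The instance is a chain of stages, and passing a stage reduces the error by a factor of about $1-\delta$. Each stage hides $n$ coordinates, which can only be found one per round. The objective reads these coordinates through their average over the blocks. With equal weights, a single block then sees a relative curvature of order $n^2/(m\delta)$, ignoring a logarithm.

A block that moves to a region where the kernel is flat must be removed from the average. Doing this while preserving convexity costs a relative curvature of order $\sqrt n/\delta$. The two costs balance at $n=m^{2/3}$. This gives $\kappa\approx m^{1/3}/\delta$, and $n/\delta\approx m^{1/3}\kappa$ rounds per constant factor of accuracy. Appendix B gives the construction and the proof. ∎

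**Corollary 1.** *Let $T^\star=\min(\kappa_{\rm full},K)$. Assume that all $\kappa_i\ge2$, $T\ge C$ and $\varepsilon\le1/9$. Fix any bound $Q\ge1$ on the number of queries per round. In the worst case over dimensions, kernels and objectives, the optimal number of rounds to reach precision $\varepsilon$ with probability $1/2$ is*

$$O\big(T^\star\log\varepsilon^{-1}\big)\qquad\text{and}\qquad\Omega\Big(\frac{T^\star}{(\log T^\star)^{4/3}}\log\varepsilon^{-1}\Big).$$

*For equal blocks, the exponent $4/3$ can be replaced by $1$.*

*Proof.* For the upper bound, run Algorithm 1 if $K\le\kappa_{\rm full}$ and Bregman gradient descent otherwise. For the lower bound, Theorem 2 with $\xi=1/4$ forces $R\ge\frac12T_0\log_3\varepsilon^{-1}$. If $T=\kappa_{\rm full}$ or the blocks are equal, then $T=T^\star$. Otherwise $T=K_w\ge\sqrt m$, and (4) gives $T\le T^\star\le(1+2\log T)^{1/3}T$. ∎

**Consequences for DVR.** In the notation of Hendrikx et al. (2020, Lemma 3), the dual problem behind DVR has block condition number $2(1+L_{ij}/\sigma_i)$ for each sample and $\kappa_{\rm comm}/\gamma$ for the communication block.

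Consider one machine with $m$ equally smooth samples and stochastic condition number $\kappa_s\ge m$. Then $K$ is of order $\sqrt{\kappa_s}+\kappa_s/m^{2/3}$. The block constants alone thus account for an accelerated round count $\sqrt{\kappa_s}$ when $\kappa_s\le m^{4/3}$ and, up to logarithms, only then. On a network, a bound based on these constants alone must be nearly linear in $\kappa_{\rm comm}/\gamma$.

These statements concern the class defined by Assumption 1. The dual problem of DVR has more structure, and Theorem 2 does not rule out an acceleration that uses it. Accelerated primal methods for the same decentralized problem do exist (Li et al., 2020).

## 5 Conclusion

With a known block-separable kernel, the iteration count $\|\boldsymbol\kappa\|_1$ of Bregman coordinate descent can be reduced to $\|\boldsymbol\kappa\|_3+\|\boldsymbol\kappa\|_1^{1/2}$ full-gradient rounds. In high dimension, and under the conditions of Theorem 2, either this method or Bregman gradient descent is optimal up to logarithmic factors. We leave three questions open:

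- whether the logarithmic gap can be closed;
- whether the lower bound holds for scalar blocks;
- whether $O(K\log\varepsilon^{-1})$ rounds can be achieved with only $O(\|\boldsymbol\kappa\|_1\log\varepsilon^{-1})$ block gradients in total.

## A Convergence results for Algorithm 1

Dividing $F$ by $\sigma$, we assume that $\sigma=1$, so that $F=f+\phi$. We fix an iteration and write $z,g,\theta,y,g^+,\theta',z^+$ for its variables. Let $\Delta=\theta'-\theta$.

For a block $i$ and $0\le j\le M_i+1$, the rungs before and after the mirror step are

$$Y_j=z^{(i)}+\lambda_j(\theta^{(i)}-z^{(i)}),\qquad Y'_j=Y_j+\lambda_j\Delta^{(i)} .$$

The block index is left implicit. Note that $Y_0=Y_0'=z^{(i)}$, $Y_1=y^{(i)}$ and $Y_1'=(z^+)^{(i)}$. For a function $\psi$ on $\mathcal X_i$, define

$$d_j(\psi)=\frac{D_\psi(Y_j',Y_j)}{\lambda_j},\qquad s_j(\psi)=\frac{\psi(Y'_{j+1})-\psi(Y'_j)}{\lambda_{j+1}-\lambda_j},\qquad r_j(\psi)=s_j(\psi)-s_{j-1}(\psi).$$

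Both $d_j$ and $r_j$ are linear in $\psi$ and nonnegative for convex $\psi$. Set

$$H_i=\sum_{j=1}^{M_i}\Big(d_j(\phi_i)+\frac{r_j(\phi_i)}{j+1}\Big),\qquad \bar d_i=d_{M_i}(\phi_i),\qquad \mathcal B=\frac19\sum_{i=1}^m\Big(\frac{H_i}{M_i}+\bar d_i\Big).$$

### A.1 The Lyapunov function

Difference quotients of a convex function are monotone, and $\rho\le\lambda_j\le1$ on every rung. Hence, for $u\in\mathcal X$,

$$\phi(z)+\frac{\phi(z+\rho(u-z))-\phi(z)}\rho\le\Phi_z(u)\le\phi(u).\tag{5}$$

Define

$$\Psi(g,z)=\max_{u\in\mathcal X}\{\langle g,u-x^\star\rangle-\Phi_z(u)\}+\phi(x^\star),\qquad \mathcal L(g,z)=F(z)-F(x^\star)+\Psi(g,z).$$

Taking $u=x^\star$ and using (5) shows that $\Psi\ge0$. Moreover, $\Phi_z(z)=\phi(z)$ and $\nabla\Phi_z(z)=\nabla\phi(z)$. The maximum defining $\Psi(g_0,z_0)$ is therefore attained at $x_0$, which gives $\mathcal L(g_0,z_0)=\mathcal E_0$.

**Lemma 1 (One step).** $\mathcal L(g^+,z^+)\le(1-\rho)\mathcal L(g,z)+D_f(z^+,y)-\mathcal B$.

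*Proof.* We first keep the base $z$ fixed. Since $z^+=(1-\rho)z+\rho\theta'$, convexity of $f$ and (5) give

$$f(z^+)\le(1-\rho)f(z)+\rho f(x^\star)+\rho\langle\nabla f(y),\theta'-x^\star\rangle+D_f(z^+,y),$$

$$\phi(z^+)\le(1-\rho)\phi(z)+\rho\,\Phi_z(\theta').$$

Optimality of $\theta$ gives $\langle g-\nabla\Phi_z(\theta),\Delta\rangle\le0$. Since $\theta'$ attains $\Psi(g^+,z)$ and $g^+=(1-\rho)g-\rho\nabla f(y)$, it follows that

$$\Psi(g^+,z)\le(1-\rho)\big[\Psi(g,z)-D_{\Phi_z}(\theta',\theta)\big]+\rho\big[\phi(x^\star)-\Phi_z(\theta')-\langle\nabla f(y),\theta'-x^\star\rangle\big].$$

Adding the three inequalities yields

$$F(z^+)-F(x^\star)+\Psi(g^+,z)\le(1-\rho)\mathcal L(g,z)+D_f(z^+,y)-(1-\rho)D_{\Phi_z}(\theta',\theta).\tag{6}$$

By (3), $D_{\Phi_z}(\theta',\theta)=\sum_{i,j}w_{ij}d_j(\phi_i)$. As $1-\rho\ge1/3$,

$$(1-\rho)D_{\Phi_z}(\theta',\theta)\ge\frac19\sum_i\Big(\frac1{M_i}\sum_{j=1}^{M_i}d_j(\phi_i)+\bar d_i\Big).\tag{7}$$

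We now move the base. In $\Phi_{z^+}(u)$, bound each term $\phi_i((1-\lambda_j)(z^+)^{(i)}+\lambda_ju^{(i)})$ from below by its tangent at $Y_j'$. This gives

$$\Phi_{z^+}(u)\ge\Phi_z(\theta')+\langle\nabla\Phi_z(\theta'),u-\theta'\rangle+\mathcal G,$$

where

$$\mathcal G=\sum_{i,j}w_{ij}\,\frac{\rho(1-\lambda_j)}{\lambda_j}\Big[\langle\nabla\phi_i(Y_j'),(\theta'-z)^{(i)}\rangle-s_0(\phi_i)\Big].$$

By optimality of $\theta'$, we have $\langle g^+-\nabla\Phi_z(\theta'),u-\theta'\rangle\le0$ on $\mathcal X$. Hence

$$\Psi(g^+,z^+)\le\Psi(g^+,z)-\mathcal G.\tag{8}$$

By convexity, the bracket in $\mathcal G$ is at least $s_{j-1}(\phi_i)-s_0(\phi_i)=\sum_{l=1}^{j-1}r_l(\phi_i)$. Since $\lambda_j\le1/2$, we also have $\rho(1-\lambda_j)/\lambda_j\ge1/(j(j+1))$. For $1\le l\le M=M_i$, the resulting coefficient of $r_l(\phi_i)$ is at least

$$\sum_{j=l+1}^{M+1}\frac{w_{ij}}{j(j+1)}\ge\frac1{3M}\Big(\frac1{l+1}-\frac1{M+1}\Big)+\frac1{3(M+1)(M+2)}\ge\frac1{3(M+2)(l+1)}\ge\frac1{9M(l+1)}.$$

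Combining this with (6), (7) and (8) proves the lemma. ∎

### A.2 Bounding the loss

**Lemma 2 (Climbing the ladder).** *If $\psi$ and $\kappa_i\phi_i-\psi$ are convex and differentiable on $\mathcal X_i$, then*

$$-2\kappa_iH_i\le\langle\nabla\psi(Y_1)-\nabla\psi(Y_{M_i}),\Delta^{(i)}\rangle\le6\kappa_iH_i .$$

*Proof.* Write $M=M_i$, $d_j=d_j(\psi)$, $r_j=r_j(\psi)$ and $e_j=(\psi(Y_j')-\psi(Y_j))/\lambda_j$, with $e_0=0$. Then $\langle\nabla\psi(Y_j),\Delta^{(i)}\rangle=e_j-d_j$ for $j\ge1$. The choice of $\lambda_j$ gives

$$(j+1)\lambda_{j-1}=(j-1)\lambda_j,\qquad j\lambda_{j+1}=(j+2)\lambda_j,\qquad (j+1)Y_{j-1}+jY_{j+1}=(2j+1)Y_j .$$

Since $\lambda_{j+1}-\lambda_j=\rho(j+1)$, we also have

$$(j+1)\psi(Y'_{j-1})+j\psi(Y'_{j+1})-(2j+1)\psi(Y'_j)=2\lambda_jr_j .\tag{9}$$

For $1\le j\le M$, bounding $\psi$ from below by its tangent at $Y_j$ gives

$$(j+1)\psi(Y_{j-1})+j\psi(Y'_{j+1})-(2j+1)\psi(Y_j)\ge(j+2)\lambda_j(e_j-d_j),$$

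$$(j+1)\psi(Y'_{j-1})+j\psi(Y_{j+1})-(2j+1)\psi(Y_j)\ge(j-1)\lambda_j(e_j-d_j).$$

Substitute $\psi(Y_l)=\psi(Y_l')-\lambda_le_l$, use (9), and divide by $\lambda_j$. The two inequalities become

$$(j-1)(e_{j-1}-e_j)\le2r_j+(j+2)d_j,\qquad (j+2)(e_{j+1}-e_j)\le2r_j+(j-1)d_j .$$

The quantity to bound is $X=e_1-d_1-e_M+d_M$. Telescoping yields

$$X\le d_M+\sum_{j=2}^M\Big(\frac{6r_j}{j+1}+4d_j\Big),\qquad -X\le d_1+\sum_{j=1}^{M-1}\Big(\frac{2r_j}{j+1}+d_j\Big).$$

Finally, convexity of $\kappa_i\phi_i-\psi$ gives $d_j\le\kappa_id_j(\phi_i)$ and $r_j\le\kappa_ir_j(\phi_i)$. ∎

**Lemma 3 (The gains cover the loss).** $D_f(z^+,y)\le\mathcal B$.

*Proof.* Let $v=z^+-y=\rho\Delta$. For a set $S$ of blocks, let $v_S$ equal $v$ on $S$ and zero elsewhere. Let $x_S$ be the point whose block $i$ is $y^{(i)}$ if $i\in S$, and the rung $Y_{M_i}$ of block $i$ otherwise. Define

$$\Omega=\max_SD_f(x_S+v_S,x_S).$$

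Taking all blocks shows that $D_f(z^+,y)\le\Omega$. Every point used below lies in the product set $\mathcal X$.

Fix a maximizing $S$, so that

$$\Omega=\sum_{i\in S}\int_0^1\langle\nabla_if(x_S+sv_S)-\nabla_if(x_S),v^{(i)}\rangle\,ds .$$

We bound the term of each $i\in S$ in three steps. Write $S'=S\setminus\{i\}$ and $M=M_i$.

*Step 1: the motion of block $i$.* By block smoothness,

$$\langle\nabla_if(x_S+sv_S)-\nabla_if(x_S+sv_{S'}),v^{(i)}\rangle\le\kappa_i\langle\nabla\phi_i(y^{(i)}+sv^{(i)})-\nabla\phi_i(y^{(i)}),v^{(i)}\rangle .$$

The right side integrates to $\rho\kappa_id_1(\phi_i)\le\rho\kappa_iH_i$.

*Step 2: moving block $i$ to rung $M$.* Apply Lemma 2 to $f$ as a function of block $i$. Use its upper bound with the other blocks fixed as in $x_S+sv_{S'}$, and its lower bound with them fixed as in $x_S$. This gives

$$\langle\nabla_if(x_S+sv_{S'})-\nabla_if(x_S),v^{(i)}\rangle\le\langle\nabla_if(x_{S'}+sv_{S'})-\nabla_if(x_{S'}),v^{(i)}\rangle+8\rho\kappa_iH_i .$$

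*Step 3: the motion of the other blocks.* Let $\omega$ equal $\lambda_M\Delta^{(i)}$ in block $i$ and zero elsewhere. Let $p$ and $p'$ be two points whose block $i$ is $Y_M$. The three-point identity and block smoothness give

$$\langle\nabla f(p')-\nabla f(p),\omega\rangle\le D_f(p,p')+D_f(p+\omega,p)\le\langle\nabla f(p')-\nabla f(p),p'-p\rangle+\kappa_i\lambda_M\bar d_i .$$

Cut the segment from $x_{S'}$ to $x_{S'}+sv_{S'}$ into $J_i=\lceil8K/\kappa_i\rceil\le9K/\kappa_i$ equal pieces, and sum over the pieces:

$$\langle\nabla f(x_{S'}+sv_{S'})-\nabla f(x_{S'}),\omega\rangle\le\frac s{J_i}\langle\nabla f(x_{S'}+sv_{S'})-\nabla f(x_{S'}),v_{S'}\rangle+9K\lambda_M\bar d_i .$$

The inner product on the right is nonnegative, and its integral over $s$ is $D_f(x_{S'}+v_{S'},x_{S'})\le\Omega$. Multiplying by $\rho/\lambda_M=2/(M(M+1))$ gives

$$\int_0^1\langle\nabla_if(x_{S'}+sv_{S'})-\nabla_if(x_{S'}),v^{(i)}\rangle\,ds\le\frac{2\,\Omega}{J_iM(M+1)}+9\rho K\bar d_i .$$

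We add the three steps, use $\kappa_i\le K/M_i$, and extend the sum to all blocks:

$$\Omega\le9\rho K\sum_i\Big(\frac{H_i}{M_i}+\bar d_i\Big)+\Omega\sum_i\frac2{J_iM_i(M_i+1)} .$$

For $a\ge1$ we have $\lfloor a\rfloor(\lfloor a\rfloor+1)\ge a^2/2$. The last sum is therefore at most

$$\sum_i\frac{\kappa_i}{2K}\Big(\frac{\kappa_i^2}{K^2}+\frac1K\Big)=\frac12\Big(\frac{\|\boldsymbol\kappa\|_3^3}{K^3}+\frac{\|\boldsymbol\kappa\|_1}{K^2}\Big)\le\frac12,$$

where the last step uses (2). Since $18\rho K=1/9$, we conclude that $\Omega\le\mathcal B$. ∎

*Proof of Theorem 1.* Lemmas 1 and 3 give $\mathcal L(g_t,z_t)\le(1-\rho)^t\mathcal E_0$, and $\Psi\ge0$. ∎

## B The hard instances

Three ingredients come from earlier work. Maxima of shifted linear forms, and their smoothed versions, are classical in lower bounds (Nemirovski, 1994; Guzmán and Nemirovski, 2015). Aguirre and Ostrovskii (2026) use the fact that an entropy kernel allows a very narrow smoothing where coordinates are small. The simulation with truncated oracles follows Woodworth and Srebro (2016) and Diakonikolas and Guzmán (2020). The exponent $1/3$ comes from an additional ingredient, a convex cutoff that removes a block from an average.

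In this appendix, $C$ denotes absolute constants that may change from line to line, and $\|\cdot\|$ is the Euclidean norm.

### B.1 Construction

The parameters are integers $n,G,N\ge1$, a number $\delta\in(0,1]$, and a probability vector $\pi$ on the blocks. Set

$$\eta=\frac1{6n},\qquad c_k=3\eta(n+1-k),\qquad q=\frac{2-\delta}{2+\delta},\qquad \ell=\log\Big(1+\frac{6n}\delta\Big),\qquad \Lambda=\frac{4\ell}\delta .$$

Note that $c_1=1/2$ and $c_n=3\eta$. A block with $\pi_i=0$ is a dummy variable in $[0,1]$ with kernel $x^2/2$, and $f$ does not depend on it. We ignore such blocks below.

**Domain.** For each stage $j\le G$, block $i$ contains $N$ *slots* $x^{(i)}_{j\nu}\in\mathbb R^{n\times N}$, indexed by $\nu\le N$. All entries are nonnegative. For each $i$, $j$ and $k\le n$, the entries in row $k$ of these $N$ slots sum to at most $1$. Thus $\mathcal X$ is a product of simplices, and every slot has norm at most $\sqrt n$. The starting point is $x_0=0$.

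**Kernel.** Let $E_\beta(s)=(s+\beta)\log(1+s/\beta)-s$. Define

$$\varphi(u)=E_\delta\Big(\frac{\|u\|}{\sqrt n}\Big)+\frac1n\sum_eE_{\eta\delta}(u_e),\qquad \phi_i(x^{(i)})=\pi_i\sum_{j=1}^Gq^j\sum_{\nu=1}^N\varphi(x^{(i)}_{j\nu}),$$

where $e$ runs over the entries of a slot. We have $\varphi\ge0$, $\varphi(0)=0$ and $\nabla\varphi(0)=0$. For $s>0$, $E_\beta'(s)/s\ge E_\beta''(s)=1/(s+\beta)$. Hence, for $u\ge0$,

$$v^\top\nabla^2\varphi(u)v\ge A(u,v)+B(u,v),\tag{10}$$

where

$$A(u,v)=\frac{\|v\|^2}{n(\|u\|/\sqrt n+\delta)},\qquad B(u,v)=\frac1n\sum_e\frac{v_e^2}{u_e+\eta\delta}.$$

**Stages.** Draw independent uniform indices $\nu_j$ and $\nu_{jk}$ in $\{1,\dots,N\}$, for $j\le G$ and $k\le n$. Stage $j$ reads only slot $\nu_j$ of each block. Write $u=(u^{(i)})_i$ for the contents of these slots, and $u^{(i)}_k$ for the entry $(k,\nu_{jk})$ of $u^{(i)}$.

Let $\chi$ be the square of a fixed smooth function with values in $[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. Then $(\chi')^2\le C\chi$. Let $p(r)=r-1-\log r$ for $r\ge1$, and $p(r)=0$ for $r\le1$. For a *demand* $a\in\mathbb R$ and a *scale* $b\in[\delta,1]$, set

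$$r_i=\frac{\|u^{(i)}\|}{b\sqrt n},\qquad \zeta_k=\sum_i\pi_i\,\chi(r_i)\,u^{(i)}_k,$$

$$\Gamma_j(u,a,b)=C_0\,b\sqrt n\sum_i\pi_i\,p(r_i)+\max_{\mu\ge0,\ \sum_k\mu_k\le1}\ \sum_{k=1}^n\Big[\mu_k(a+c_kb-3\zeta_k)-\frac{\mu_k^2}2(\eta b+\zeta_k)\Big].\tag{11}$$

The absolute constant $C_0$ is chosen in Lemma 4. Taking $\mu=0$ shows that $\Gamma_j\ge0$. Since $c_k\le1/2$, for $u\ge0$ we have

$$\Gamma_j(u,-\delta/2,\delta)=0\quad\text{whenever }\|u^{(i)}\|\le\delta\text{ for all }i.\tag{12}$$

**Objective.** Let $u_j(x)=(x^{(i)}_{j\nu_j})_i$ and $a_0=1$. We set $\sigma=1$ and $F=f+\phi$, where

$$f(x)=\Lambda\min_{a\in[-1,1]^G,\ b\in[\delta,1]^G}\ \sum_{j=1}^Gq^j\Big[\Gamma_j(u_j(x),a_j,b_j)+\Big(\big(1+\tfrac\delta2\big)a_{j-1}-\tfrac\delta2-a_j\Big)_+\Big].\tag{13}$$

We call the second term in the bracket the $j$-th *link*. All these functions are defined on the open convex set $\mathcal U\supset\mathcal X$ where every coordinate exceeds $-\eta\delta$. On $\mathcal U$ we have $\eta b+\zeta_k>0$.

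### B.2 Regularity

**Lemma 4 (Condition numbers).** *For suitable absolute constants $C_0$ and $C_1\ge1$, the function $f$ is convex and continuously differentiable on $\mathcal U$. On $\mathcal X$, the objective $F$ has block condition numbers at most*

$$1+C_1\frac\ell\delta\big(n^2\pi_i+\sqrt n\,\mathbf 1\{\delta<1\}\big),$$

*and full condition number at most $1+C_1\ell n/\delta$.*

*Proof.* **Convexity.** For $\|\alpha\|\le4$, consider the function of one slot

$$h_\alpha(w)=C_0\,p(\|w\|)-\chi(\|w\|)\langle\alpha,w\rangle .$$

The Hessian of the second term vanishes outside $2\le\|w\|\le3$, and its operator norm is at most $C$ in any dimension. At $\|w\|=r>1$, the Hessian of $p(\|w\|)$ has eigenvalues $1/r^2$ and $(r-1)/r^2$. These are at most $1/r$, and at least $1/9$ for $r\in[2,3]$.

For $C_0$ large enough, $h_\alpha$ is therefore convex. It has a Lipschitz gradient and is linear on the closed unit ball. Off the unit sphere it satisfies

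$$0\preceq\nabla^2h_\alpha(w)\preceq\frac C{\max(1,\|w\|)}I.\tag{14}$$

For fixed $\mu$, the expression in (11) is an affine function of $(a,b)$ plus

$$\sum_i\pi_i\,b\sqrt n\;h_\alpha\Big(\frac{u^{(i)}}{b\sqrt n}\Big),$$

where $\alpha$ has entries $3\mu_k+\mu_k^2/2$ at the positions $(k,\nu_{jk})$ and is zero elsewhere. Perspectives and maxima of convex functions are convex, so $\Gamma_j$ is jointly convex. Partial minimization then shows that $f$ is convex.

**Curvature of a stage.** Fix $(a,b)$. The maximization in (11) is strongly concave. Its solution $\mu$ is thus unique and locally Lipschitz in $u$, and $\Gamma_j$ has a locally Lipschitz gradient in $u$.

Move $u$ along a feasible segment with velocity $v$, and let dots denote derivatives along it. Write $A_i=A(u^{(i)},v^{(i)})$ and $B_i=B(u^{(i)},v^{(i)})$. Almost everywhere, $\ddot\Gamma_j=I_1+I_2$, where $I_1$ is the second derivative with $\mu$ frozen and

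$$I_2=-\sum_k(3+\mu_k)\dot\mu_k\dot\zeta_k .$$

By (14) and $b\ge\delta$,

$$I_1\le C\sum_i\frac{\pi_i\|v^{(i)}\|^2}{\max(b\sqrt n,\|u^{(i)}\|)}\le C\sqrt n\sum_i\pi_iA_i .$$

If $\delta=1$, then $b=1$ and $r_i\le1$ on the whole domain, so $I_1=0$.

Adding the optimality conditions for $\mu$ at two nearby points and passing to the limit gives $\sum_k(\eta b+\zeta_k)\dot\mu_k^2\le I_2$. The Cauchy–Schwarz inequality then yields

$$I_2\le16\sum_k\frac{\dot\zeta_k^2}{\eta b+\zeta_k}.\tag{15}$$

Blocks with $r_i\ge3$ contribute nothing to $\dot\zeta$. For the other blocks, $\|u^{(i)}\|/\sqrt n+\delta\le4b$, and so

$$\|v^{(i)}\|^2/b\le4nA_i .\tag{16}$$

*One block moves.* The map $u^{(i)}\mapsto\chi(r_i)u^{(i)}$ has a Jacobian of norm at most $C$. If only block $i$ moves, (15) and (16) give

$$I_2\le C\,\frac{\pi_i^2\|v^{(i)}\|^2}{\eta b}\,\mathbf 1\{r_i<3\}\le Cn^2\pi_i\cdot\pi_iA_i .$$

*All blocks move.* Write $\chi_i=\chi(r_i)$. By (15) and Cauchy–Schwarz over $i$,

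$$I_2\le32\sum_i\pi_i\sum_k\frac{\chi_i^2(v_k^{(i)})^2+\dot\chi_i^2(u_k^{(i)})^2}{\eta b+\chi_iu_k^{(i)}} .$$

Since $\chi_i\le1$, the first part of the inner sum is at most $nB_i$. The second part vanishes unless $r_i<3$. In that case,

$$\dot\chi_i^2\le\frac{C\chi_i\|v^{(i)}\|^2}{b^2n},\qquad \sum_ku_k^{(i)}\le\sqrt n\,\|u^{(i)}\|\le3nb .$$

The second part is then at most $C\|v^{(i)}\|^2/b\le CnA_i$, by (16). Hence $I_2\le Cn\sum_i\pi_i(A_i+B_i)$.

By (10), the function $\Gamma_j(\cdot,a,b)$ is therefore smooth relative to $\sum_i\pi_i\varphi(u^{(i)})$. The constant is $C(n^2\pi_i+\sqrt n\,\mathbf 1\{\delta<1\})$ in block $i$, and $Cn$ for all blocks together.

**From the stages to $f$.** Fix $x\in\mathcal U$ and freeze a minimizing pair $(a,b)$ in (13). This gives a differentiable function $\bar f\ge f$ with $\bar f(x)=f(x)$. A convex function touched from above by a differentiable one is differentiable at the contact point, with the same gradient. So $f$ is differentiable on $\mathcal U$, and hence continuously differentiable.

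Moreover, $D_f(x',x)\le D_{\bar f}(x',x)$. Thus $f$ inherits the relative smoothness bounds above, multiplied by $\Lambda=4\ell/\delta$. Adding $\phi$ increases each constant by $1$. ∎

### B.3 One hidden coordinate per round

Let $f_{jk}$ be defined as in (13), but with only the stages $1,\dots,j$, and with $\mu_l=0$ imposed for $l>k$ in stage $j$. It depends only on $\nu_1,\dots,\nu_j$ and on the indices $\nu_{j'k'}$ with $(j',k')\le(j,k)$ in lexicographic order. It is convex and differentiable by the proof of Lemma 4, and $f_{jk}\le f$ on $\mathcal U$.

Call $x\in\mathcal X$ *$(j,k)$-blind* if both of the following hold in every block $i$:

- $\|x^{(i)}_{j'\nu_{j'}}\|\le\delta$ for all $j'>j$;
- the entry $(l,\nu_{jl})$ of $x^{(i)}_{j\nu_j}$ is at most $\eta\delta/3$ for all $l\ge k$.

**Lemma 5 (Locality).** *If $x$ is $(j,k)$-blind, then $f(x)=f_{jk}(x)$ and $\nabla f(x)=\nabla f_{jk}(x)$. Moreover, the minimum in (13) is attained with $a_j\le0$.*

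*Proof.* In stage $j$ we have $0\le\zeta_l\le\eta b/3$ for all $l\ge k$ and all $b\in[\delta,1]$. For such $l$ and any feasible $\mu$, the partial derivative in $\mu_l$ of the sum in (11) lies in

$$[\,a+(c_l-3\eta)b,\ a+c_lb\,].$$

The derivative in $\mu_k$ is thus at least the derivative in any $\mu_l$ with $l>k$. Moving mass from those indices to $k$ shows that the truncation does not change $\Gamma_j(u_j(x),a,b)$.

The derivative in $\mu_k$ is also at least $a$. For $a\ge0$, the maximum is therefore attained with $\sum_l\mu_l=1$, and so

$$\Gamma_j(u_j(x),a,b)=\Gamma_j(u_j(x),0,b)+a .$$

Take a minimizer in the definition of $f_{jk}(x)$. If $a_j>0$, replacing it by $0$ lowers $\Gamma_j$ by $a_j$ and raises the $j$-th link by at most $a_j$. We may thus assume that $a_j\le0$.

Extend this minimizer by $a_{j'}=-\delta/2$ and $b_{j'}=\delta$ for $j'>j$. The later links vanish, and the later stages vanish by (12). Hence $f(x)=f_{jk}(x)$. The nonnegative differentiable function $f-f_{jk}$ vanishes at $x\in\mathcal U$, so its gradient vanishes there too. ∎

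**Lemma 6 (Remaining error).** *If $x\in\mathcal X$ and the minimum in (13) is attained with $a_G\le0$, then $F(x)-F(x^\star)\ge q^G\mathcal E_0>0$.*

*Proof.* Define

$$V_j(a)=\min_{u,b}\Big\{\Lambda\Gamma_j(u,a,b)+\sum_i\pi_i\varphi(u^{(i)})\Big\},$$

where $b\in[\delta,1]$ and each $u^{(i)}$ is nonnegative with row sums at most $1$. This function is convex and nonnegative.

Take $b=1$, and let each $u^{(i)}$ equal $1$ at the positions $(k,\nu_{jk})$ and $0$ elsewhere. Then $r_i=1$, $\zeta_k=1$ and $\Gamma_j(u,2,1)=0$. Since $E_\beta(1)\le\log(1+1/\beta)$, we get $V_j(2)\le2\ell=\Lambda\delta/2$. By convexity, for $a\le1$,

$$V_j(1)-V_j(a)\le(1-a)\big(V_j(2)-V_j(1)\big)\le\Lambda\tfrac\delta2(1-a).$$

Setting all demands to $1$ and leaving the other slots empty shows that $F(x^\star)\le\sum_jq^jV_j(1)$.

Now take the minimizer at $x$, and write $\beta_j=1-a_j$. Then $\beta_0=0$, $\beta_G\ge1$, and the $j$-th link is at least $\beta_j-(1+\frac\delta2)\beta_{j-1}$. Therefore

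$$\begin{aligned}F(x)-F(x^\star)&\ge\sum_jq^j\Big[V_j(a_j)-V_j(1)+\Lambda\big(\beta_j-(1+\tfrac\delta2)\beta_{j-1}\big)\Big]\\&\ge\Lambda\sum_jq^j\Big[(1-\tfrac\delta2)\beta_j-(1+\tfrac\delta2)\beta_{j-1}\Big]\\&=\Lambda(1-\tfrac\delta2)\,q^G\beta_G\ \ge\ \Lambda(1-\tfrac\delta2)\,q^G .\end{aligned}$$

The sum telescopes because $q(1+\frac\delta2)=1-\frac\delta2$.

Since $\phi(0)=0$ and $\nabla\phi(0)=0$, we have $\mathcal E_0=f(0)-f(x^\star)\le f(0)$. Choosing $a_j=-\delta/2$ and $b_j=\delta$ for all $j\ge1$ leaves only the first link, so

$$f(0)\le\Lambda q(1+\tfrac\delta2)=\Lambda(1-\tfrac\delta2).$$

This proves the first inequality. Finally, the point $0$ is $(G,1)$-blind. By Lemma 5, the lower bound on the error applies to it, and so $\mathcal E_0>0$. ∎

### B.4 Proof of Theorem 2

**Choice of parameters.** Take $c=1/(12C_1)$, and take the constant $C$ of the theorem large enough that $T\ge3$ and $T_0\ge1$. We choose an integer $n\le T_0$ below and set $\delta=n/T_0$. Then $\ell=\log(1+6T_0)\le\log T$, so $C_1\ell T_0\le T/12$.

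By Lemma 4, the full condition number is at most $1+T/12\le T\le\kappa_{\rm full}$. The condition number of block $i$ is at most

$$1+\frac T{12}\Big(n\pi_i+\frac{\mathbf 1\{n<T_0\}}{\sqrt n}\Big).\tag{17}$$

Since $T\le K_w$, one of two cases holds.

- If $\|\boldsymbol\kappa\|_1^{1/2}\ge T/2$, take $n=T_0$ and $\pi_i=\kappa_i/\|\boldsymbol\kappa\|_1\le4\kappa_i/T^2$. Then (17) is at most $1+\kappa_i/3$.
- Otherwise $k^{1/3}\kappa_k\ge T/2$ for some $k$. Take $\pi$ uniform on the first $k$ blocks, and $n=\min(T_0,\lceil k^{2/3}\rceil)$. For $i\le k$, (17) is at most $1+\frac T{12}\cdot3k^{-1/3}\le1+\kappa_i/2$.

As $\kappa_i\ge2$, every instance has the required constants in both cases.

**Simulation.** Let $G=\lfloor R/n\rfloor+1$. Identify round number $(j-1)n+k$ with the pair $(j,k)$. Treat the output as a query in round $R+1$, which belongs to stage $G$.

Fix the random seed of the algorithm. Run it against a modified oracle that answers round $(j,k)$ using $f_{jk}+\phi$. In this run, condition on the queries of round $(j,k)$ and on $\nu_j$. The indices $\nu_{j'}$ for $j'>j$, and $\nu_{jl}$ for $l\ge k$, are still uniform, because no earlier answer depends on them.

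Consider one query of this round and one block. By the domain constraints, the slot $\nu_{j'}$ has expected norm at most $n/N$. Likewise, the entry $(l,\nu_{jl})$ of slot $\nu_j$ has expectation at most $1/N$. By Markov's inequality and a union bound, the probability that some query is not blind for its round is at most

$$(RQ+1)\,m\,\frac{Gn+18n^2}{\delta N}.$$

Take the smallest $N$ that makes this at most $\xi$. Each block has dimension at most $GnN^2$, which is polynomial in the stated parameters.

Suppose that all queries are blind. By Lemma 5 and induction on the rounds, the modified run coincides with the run on the true objective. Lemmas 5 and 6, applied to the output, then give $F(\hat x)-F(x^\star)\ge q^G\mathcal E_0>0$.

The function $\delta\mapsto\log\frac{2+\delta}{2-\delta}$ is convex on $[0,1]$, with values $0$ and $\log3$ at the endpoints. Hence $q\ge3^{-\delta}$, and

$$q^G\ge3^{-\delta(1+R/n)}\ge3^{-1-R/T_0}.$$

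Averaging over the seed completes the proof. ∎
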